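\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\XU}{\mathrm{X}_{\mathcal{U}}}
\newcommand{\ZL}{\mathrm{Z}_{\mathcal{L}}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\Db}{\overline{D}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
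\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Self-learning Is Nearly Label-Optimal among Efficient Algorithms under Low-Density Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-learning retrains a classifier on its own predictions, in the hope of moving the decision boundary into a region of low density. In this paper, we determine how many labels this saves, and we show that no efficient method saves substantially more. We consider $K$ classes with linear boundaries in $\R^d$, where the data follow an arbitrary log-concave distribution thinned in a valley of width $\gamma$ around the boundaries. First, we prove that self-learning squares the error: from any linear classifier of risk at most $c\sqrt\gamma$, it reaches risk $O(\gamma)$ in polynomial time with unlabeled data only. If the valley is empty, it reaches any prescribed risk. Hence $\tilde O(d/\sqrt\gamma)$ labels suffice, whereas supervised learning needs $\Omega(d/\gamma)$. Then, we prove a matching lower bound from the hardness of worst-case lattice problems. For polynomially small $\gamma$, every fixed $\xi>0$ and $d\le l\le d^{1-\xi}/\sqrt\gamma$ labels, no polynomial-time semi-supervised algorithm guarantees risk $d^{1-\xi}/l$. Below the threshold, unlabeled data thus give efficient learners almost nothing over the supervised rate $d/l$, although a constant number of labels would suffice with unlimited computation.
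\end{abstract}

\section{Introduction}

In many classification problems, labels are expensive while unlabeled observations are nearly free. Semi-supervised learning tries to profit from the latter, most often through the assumption of \emph{low-density separation}: few observations lie close to the boundary between classes. Self-learning is the simplest way to use this assumption. A classifier is trained on the labeled set, it assigns pseudo-labels to the unlabeled set, and it is retrained on them.

\citet{Feofanov:2021} study this procedure for multi-class voting classifiers. They bound the error of the pseudo-labels and choose a confidence threshold by minimizing the bound. Their bound involves the unknown class posteriors, and it is tight provided that mistakes occur on low votes. They also point to \emph{confirmation bias}, the tendency of the classifier to reinforce its early mistakes, as an obstacle to analyzing the retrained model. Two basic questions remain. How accurate must the first classifier be for self-learning to correct its mistakes? And could another algorithm make better use of the same data?

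In this paper, we answer both questions for linear votes and log-concave data. The observations follow an unknown log-concave distribution on $\R^d$, from which mass has been removed in a valley of width $\gamma$ around the class boundaries. No symmetry, independence or parametric form is assumed. We find a threshold at initial risk $\sqrt\gamma$.

\begin{itemize}
\item From initial risk $c\sqrt\gamma$, gradient-based self-learning reaches risk $O(\gamma)$ in polynomial time, and any risk $\varepsilon$ when the valley is empty (Theorem~\ref{thm:main}). It can be started from $O(d\ln(1/\gamma)/\sqrt\gamma)$ labels, or from the imperfect labels of an arbitrary classifier (Corollary~\ref{cor:init}).
\item With a factor $d^{\xi}$ fewer labels, no polynomial-time algorithm improves on the supervised rate by a factor $d^{\xi}$, unless worst-case lattice problems have efficient quantum algorithms (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). Here $\xi>0$ is arbitrarily small, and the algorithm may output any classifier.
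\end{itemize}

Table~\ref{tab:summary} places these results between supervised learning and learning with unlimited time. The threshold is much larger than the valley: at risk $\sqrt\gamma$, only a vanishing fraction of the current boundary lies inside it. The reason is that a step which uses margins up to $\theta$ is pulled toward the valley with strength $\gamma$, while the confirmation bias cancels to first order and has strength $\theta^2$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Learner & Number of labels & Reference\\
\midrule
Supervised & $\Omega(d/\gamma)$ & Proposition~\ref{prop:sup}\\
Self-learning, polynomial time & $O(d\ln(1/\gamma)/\sqrt\gamma)$ & Corollary~\ref{cor:init}\\
Any semi-supervised, polynomial time & at least $d^{1-\xi}/\sqrt\gamma$ & Corollary~\ref{cor:lower}\\
Semi-supervised, unlimited time & $O(1)$ & Proposition~\ref{prop:few}\\
\bottomrule
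\end{tabular}
\caption{Labels needed to reach a polynomially small risk $\varepsilon\le\gamma$, for two classes and an empty valley of width $\gamma=d^{-b}$ with $b>0$ fixed. The third row assumes the hardness of lattice problems.}
\label{tab:summary}
\end{table}

The paper proceeds as follows. Section~\ref{sec:related} reviews earlier results and Section~\ref{sec:framework} defines the model. Section~\ref{sec:upper} bounds the gain of one self-learning step and derives the guarantee for the algorithm. Section~\ref{sec:lower} shows that this guarantee is tight. Section~\ref{sec:concl} discusses limitations and open questions. Technical lemmas are proved in the appendix.

\section{Related Work}
\label{sec:related}

Without assumptions, unlabeled data are of limited help \citep{BenDavid:2008}. When the marginal distribution nearly determines the classes, very few labels suffice \citep{Castelli:1995,Balcan:2010}. The general results of this kind rely on exhaustive search, and \citet{Blum:2007} raised the problem of obtaining such savings efficiently.

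For self-learning, \citet{Amini:2008} and \citet{Feofanov:2021} bound the transductive risk of the majority vote through the distribution of its votes. \citet{Wei:2021} show that pseudo-labels are denoised under an expansion assumption, for the global minimizer of a non-convex objective. Gaussian mixtures are analyzed by \citet{Oymak:2020} and \citet{Kumar:2020}. The closest result to ours is that of \citet{Frei:2022}. For two rotationally symmetric classes with well-separated means, they prove that weight-normalized gradient self-training turns a small constant error into nearly the Bayes error. We use their algorithmic scheme and their potential function, with the hinge loss of \citet{Crammer:2001}. For two classes, this is the unlabeled term of the transductive SVM \citep{Joachims:1999}. Their valley is as wide as the data, and they do not claim optimality. Our bound on the gain of a step, for narrow valleys and without symmetry, is new.

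\citet{Cao:2023} study a distribution with a deleted band. They recover the band without labels when the distribution is an affine image of a product of identical symmetric log-concave factors and the band lies along one factor. Our model extends theirs to all log-concave distributions and to several classes. Our lower bound implies that their guarantee does not extend to this generality. \citet{Tifrea:2023} give statistical lower bounds for semi-supervised learning of Gaussian mixtures. \citet{Azar:2024} give a computational one for sparse Gaussian mixtures, based on the low-degree conjecture.

Our estimates on thin bands are in the spirit of \citet{Balcan:2013} and \citet{Awasthi:2017}. Supervised learning from corrupted labels under log-concave distributions is treated in depth by \citet{Diakonikolas:2026}; we need only a simple version of it, for initialization. The lower bound starts from the continuous LWE problem of \citet{Bruna:2021}. Rejection sampling on the phase comes from that work. The correlation between threshold functions and periodic functions is used by \citet{Tiegel:2023} and \citet{Diakonikolas:2023} to prove hardness of agnostic learning. We add two ingredients: an average over random periods, which leaves a single valley in a log-concave density, and a simulation of correctly labeled examples.

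\section{Framework and Definitions}
\label{sec:framework}

The input space is $\R^d$ with $d\ge3$, and the output space is $\{1,\dots,K\}$ with $K\ge2$. The learner receives a set $\ZL$ of $l$ independent examples from a distribution $P$, and a set $\XU$ of $u$ independent examples from its marginal. The risk of a classifier $F$ is $R(F)=P(F(X)\ne Y)$. We write $\E[f;A]$ for $\E[f\mathbf 1_A]$. Running times are counted with real arithmetic.

A \emph{vote vector} is a tuple $v=(v_1,\dots,v_K)$ of affine functions that sum to zero. If the coordinates of $x$ are the outputs of $d$ real-valued voters, then $v_k(x)$ is a centered weighted vote for class $k$. We denote by $\V$ the linear space of vote vectors and put $v_{ab}=v_a-v_b$. At a point $x$, let $i$ and $j$ be the classes with the largest and second largest votes, with ties broken by index. We call them the \emph{winner} and the \emph{runner-up}. The voting classifier and its margin are
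\[
B_v(x):=i,\qquad M_v(x):=v_{ij}(x).
\]
For another vector $D\in\V$, with the same $i$ and $j$, we define
\[
\psi_v[D](x):=D_{ij}(x),\qquad \Db(x):=\max_{a,b}|D_{ab}(x)|.
\]
Given a probability measure $\mu$, let $\|g\|^2=\E_\mu g^2$ for a function $g$, and let $\|v\|^2=\sum_k\|v_k\|^2$.

\begin{defn}[Low-density separation]
\label{def:model}
We write $P\in\cP(d,K,\alpha,\gamma)$ if there are a probability measure $\mu$ with a log-concave density on $\R^d$ and a vote vector $v^*$ with $\|v^*\|\le1$ such that, with $B^*=B_{v^*}$ and $M^*=M_{v^*}$, the following holds.
\begin{itemize}
\item[(A1)] The marginal of $P$ is proportional to $\rho(M^*(x))\,\mu(dx)$. Here $\rho:[0,\infty)\to[0,1]$ is non-decreasing and right-continuous, $\rho(\gamma)=1$, and $\int_0^\gamma(1-\rho)\ge\alpha\gamma$.
\item[(A2)] Almost surely, $v^*_Y(X)>\max_k v^*_k(X)-\gamma$.
\item[(A3)] For all $i\ne j$, \ $\mu\big(v^*_{ij}\ge\alpha\text{ and }v^*_{jk}\ge\alpha\text{ for all }k\notin\{i,j\}\big)\ge\alpha$.
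\end{itemize}
If $\rho=0$ on $[0,\gamma)$, we say that the valley is \emph{empty} and write $P\in\cP_0(d,K,\alpha,\gamma)$.
\end{defn}

Condition (A1) says that the density drops near the boundaries. Condition (A2) says that $Y=B^*(X)$ outside the valley, and it allows arbitrary label noise among nearly tied classes inside. Condition (A3) says that any two classes are neighbors. For $K=2$ it only asks that neither class be rare. The model is invariant under affine changes of coordinates. The learner knows $\alpha$ and $\gamma$, but not $\mu$, $\rho$ or $v^*$.

The events in (A3) are disjoint, so $K(K-1)\alpha\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\alpha$ and lie between $\alpha^A$ and $\alpha^{-A}$ for an absolute $A$. In particular, they absorb powers of $K$. We assume throughout that $\gamma\le c$ for a small enough $c$.

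\section{Bounds for Self-learning and Their Application}
\label{sec:upper}

In this section, we first analyze one step of self-learning on the distribution itself, and then we iterate it on a sample. Given a threshold $\theta>0$, a step assigns the pseudo-label $\hat y=B_v(x)$ and descends along the hinge loss
\begin{equation}
\label{eq:hinge}
\ell_\theta(v;x,\hat y):=\Big(\theta-v_{\hat y}(x)+\max_{k\ne\hat y}v_k(x)\Big)_+ .
\end{equation}
The linear map $D\mapsto-\psi_v[D](x)\I{M_v(x)\le\theta}$ is a subgradient of this loss. We measure the progress toward $v^*$ by the \emph{gain}
\[
\cG_\theta(v):=\E_P\big[\psi_v[v^*-v];\,M_v\le\theta\big].
\]

Call a Euclidean norm $|\cdot|$ on $\V$ \emph{admissible} if $\|v\|/2\le|v|\le2\|v\|$ for all $v$. Fix such a norm. By (A3), $c\le|v^*|\le2$. We divide $v^*$ and $\gamma$ by $|v^*|$ and rescale $\rho$ accordingly. This preserves (A1) and (A2), and the gaps in (A3) remain at least $\alpha/2$. So in Sections~\ref{sec:wide} and~\ref{sec:narrow} we assume $|v^*|=1$.

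\subsection{Gain of a Step with a Wide Threshold}
\label{sec:wide}

The following lemma collects what we need from log-concavity.

\begin{lem}
\label{lem:geom}
Let $v,D\in\V$ with $|v|=1$, and let $r=|v-v^*|$, $t>0$ and $p\ge0$.
\begin{itemize}
\item[(a)] We have $\mu(M^*\le t)\le Ct$ and, for distinct classes $a,b,k$,
\begin{gather*}
\E_\mu[\Db^2;M^*<t]\le Ct|D|^2,\qquad \E_\mu[\Db^p;M^*\le\Db]\le\big(C(p+1)|D|\big)^{p+1},\\
\E_\mu\big[\Db;\ |v^*_{ab}|<t,\ |v^*_{bk}|\le\Db\big]\le Ct|D|^2 .
\end{gather*}
\item[(b)] We have $cr\le\mu(B_v\ne B^*)\le Cr$.
\item[(c)] If $r\le c$ and $t\le c$, then $\big|\E_\mu[\psi_v[D];M_v\le t]\big|\le Ct^2|D|$.
\item[(d)] Let $y\neq k$ and let $J\subset[0,c]$ be an interval. With $\mu$-probability at least $c|J|$, the vector $v^*$ has winner $y$, runner-up $k$ and margin in $J$.
\end{itemize}
\end{lem}

The proof is given in Appendix~\ref{app:upper}. Part (c) is the cancellation of the confirmation bias: the band has mass of order $t$, but its contribution is of order $t^2$. By part (a), the normalizing constant $Z=\E_\mu\rho(M^*)$ lies in $[1-C\gamma,1]$. Hence $P\le2\mu$ everywhere, and $P\ge\mu$ on $\{M^*\ge\gamma\}$.

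\begin{thm}
\label{thm:wide}
There are constants $c_0,C_0$ such that the following holds for $P\in\cP(d,K,\alpha,\gamma)$. If $|v|=1$, $r=|v-v^*|$, $\theta\le c_0$ and $\max(r,\gamma)\le c_0\theta$, then
\[
\cG_\theta(v)\ \ge\ r\,\big(c_0\min(r,\gamma)-C_0\theta^2\big).
\]
\end{thm}

\begin{proof}
Let $D=v-v^*\ne0$. By (A1), there is a measure $\pi$ on $(0,\gamma]$ of mass at most one with $1-\rho(m)=\int\I{m<t}\,\pi(dt)$ and $\int t\,\pi(dt)\ge\alpha\gamma$. Therefore
\begin{equation}
\label{eq:split}
Z\,\cG_\theta(v)=-\E_\mu[\psi_v[D];M_v\le\theta]+\int S(t)\,\pi(dt),
\end{equation}
where $S(t):=\E_\mu[\psi_v[D];M_v\le\theta,\ M^*<t]$. The first term is at least $-C\theta^2r$ by Lemma~\ref{lem:geom}(c). We now bound $S(t)$ from below for $t\le\gamma$.

First, we remove the condition $M_v\le\theta$. Since $|M_v-M^*|\le\Db$, the inequalities $M_v>\theta$ and $M^*<t\le\theta/2$ force $\Db>\theta/2$. So the removal changes $S(t)$ by at most $(2/\theta)\,\E_\mu[\Db^2;M^*<t]\le Ctr^2/\theta$.

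Next, let $(i,j)$ and $(i^*,j^*)$ be the winner and runner-up of $v$ and of $v^*$ at $x$. Then
\begin{equation}
\label{eq:three}
\psi_v[D]=\psi_{v^*}[D]-(D_i+D_j-D_{i^*}-D_{j^*})+2(D_i-D_{i^*}).
\end{equation}
We integrate each term over $\{M^*<t\}$. By Lemma~\ref{lem:geom}(c) applied to $v^*$, the first gives at most $Ct^2r$ in absolute value. The second term is bounded by $2\Db$, and it vanishes if $\{i,j\}=\{i^*,j^*\}$. Otherwise, $v$ ranks some $k\notin\{i^*,j^*\}$ above $i^*$ or $j^*$, which implies $|v^*_{j^*k}|\le\Db$. By the last bound in Lemma~\ref{lem:geom}(a), this term gives at most $Ctr^2$ in absolute value.

The third term carries the signal. For $\lambda\in(0,1]$, let $i_\lambda$ be the winner of $v^\lambda=v^*+\lambda D$. The function $\lambda\mapsto\max_kv^\lambda_k(x)$ is convex, so its slopes satisfy $D_i\ge D_{i_\lambda}\ge D_{i^*}$. If $i_\lambda\ne i^*$, then
\[
M^*\le v^*_{i^*}-v^*_{i_\lambda}\le\lambda(D_{i_\lambda}-D_{i^*})\le\lambda\Db .
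\]
Hence $D_i-D_{i^*}\ge(M^*/\lambda)\I{i_\lambda\ne i^*}$. Put $\sigma=\lambda r$. We have $|v^\lambda|\le1$, and the component of $v^\lambda$ orthogonal to $v^*$ has norm at least $\sigma/2$. So Lemma~\ref{lem:geom}(b), applied to $v^\lambda/|v^\lambda|$, gives $\mu(i_\lambda\ne i^*)\ge c\sigma$. On the other hand, Lemma~\ref{lem:geom}(a) gives
\[
\mu(M^*\le c'\sigma)\le Cc'\sigma,\qquad
\mu(i_\lambda\ne i^*,\,M^*\ge t)\le\frac1t\,\E_\mu[\lambda\Db;M^*\le\lambda\Db]\le\frac{C\sigma^2}{t}.
\]
Take $c'$ small, and choose $\lambda$ so that $\sigma=\min(r,c't)$. Then the event $\{i_\lambda\ne i^*,\ c'\sigma<M^*<t\}$ still has mass at least $c\sigma$, and
\[
\E_\mu[D_i-D_{i^*};M^*<t]\ge c\sigma^2/\lambda\ge c\,r\min(r,t).
\]

Altogether, $S(t)\ge c\,r\min(r,t)-Ctr^2/\theta-Ct^2r$. Since $tr/\theta\le c_0\min(r,t)$, the middle term is absorbed by the first when $c_0$ is small. Finally, $t\le\theta$ and $\min(r,t)\ge(t/\gamma)\min(r,\gamma)$. Integrating against $\pi$ in Eq.~\eqref{eq:split} proves the claim.
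\end{proof}

The proof shows where the information comes from. The examples that would have confirmed the current mistake lie near the true boundary, and they are the ones that are missing. For $r\ge\gamma$, their absence outweighs the bias as soon as $\theta^2\le c\gamma$.

\subsection{A Risk Bound without Labels}
\label{sec:narrow}

When the valley is empty and the classifier has entered it, a narrow threshold removes the remaining errors.

\begin{thm}
\label{thm:narrow}
There is a constant $c_1\le1$ such that the following holds for $P\in\cP_0(d,K,\alpha,\gamma)$. If $|v|=1$, $0<\theta\le\gamma/2$ and $|v-v^*|\le c_1\theta$, then
\[
R(B_v)\le\tfrac18\,P(M_v\le\theta)\qquad\text{and}\qquad\cG_\theta(v)\ge\tfrac\gamma4\,P(M_v\le\theta).
\]
\end{thm}

\begin{proof}
Let $D=v-v^*$, $r=|D|$ and $p=2\gamma/\theta\ge4$. Class $y$ occupies the convex set $A_y=\{v^*_{yk}\ge\gamma\text{ for all }k\ne y\}$. For $k\ne y$, the function $\Phi(t)=\mu(A_y\cap\{v_{yk}\le t\})$ is log-concave by Fact~\ref{fact:lc}. So
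\[
\Phi(\theta)\ge\Phi(0)^{1-1/p}\,\Phi(2\gamma)^{1/p}.
\]
Apply Lemma~\ref{lem:geom}(d) with $J=[\gamma,3\gamma/2]$, and discard the points where $\Db>\gamma/2$. By Lemma~\ref{lem:geom}(a) and Markov's inequality, the discarded mass is at most $Cr^2/\gamma$. Hence $\Phi(2\gamma)\ge c\gamma$ when $c_1$ is small.

On $A_y\cap\{v_{yk}\le0\}$ we have $\Db\ge v^*_{yk}\ge M^*\ge\gamma$. By H\"older's inequality and Lemma~\ref{lem:geom}(a),
\[
\E_\mu\big[\Db;A_y\cap\{v_{yk}\le0\}\big]\le(Cpr)^{1+1/p}\,\Phi(0)^{1-1/p}
\le Cpr\Big(\frac{Cpr}{c\gamma}\Big)^{1/p}\Phi(\theta)\le Cc_1\gamma\,\Phi(\theta),
\]
where we used $pr\le2c_1\gamma$. Let $\cE=\{B_v\ne B^*\}$ and $\cB=\{M_v\le\theta\}$. On the support of $P$, the sets $A_y\cap\{v_{yk}\le0\}$ cover $\cE$, and each set $A_y\cap\{v_{yk}\le\theta\}$ is contained in $\cE\cup\cB$. Summing over $(y,k)$ and taking $c_1$ small, we get
\[
\gamma P(\cE)\le\E_P[\Db;\cE]\le\tfrac\gamma9\big(P(\cE)+P(\cB)\big).
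\]
Thus $R(B_v)=P(\cE)\le P(\cB)/8$ and $\E_P[\Db;\cE]\le\gamma P(\cB)/8$. On $\cB\setminus\cE$ we have $\psi_v[v^*-v]\ge\gamma-\theta\ge\gamma/2$, and on $\cB\cap\cE$ it is at least $-\Db$. Therefore $\cG_\theta(v)\ge(\frac7{16}-\frac18)\gamma P(\cB)$.
\end{proof}

The right-hand side of the first inequality is estimated from unlabeled data alone. So in this model, the concentration of mistakes on low margins, which \citet{Feofanov:2021} take as an assumption, has a provable counterpart: the risk is at most the mass of low margins. It also gives a stopping rule.

\subsection{Multi-class Self-learning Algorithm}

We equip $\V$ with the empirical inner product $\langle v,v'\rangle=\frac1u\sum_{x\in\XU}\sum_kv_k(x)v_k'(x)$, which amounts to whitening the data. From now on, $|\cdot|$ is its norm. Algorithm~\ref{alg:sl} takes normalized subgradient steps on the loss \eqref{eq:hinge}, with two successive thresholds. All examples receive a pseudo-label, and the threshold enters through the loss.

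\begin{algorithm}[ht]
\caption{Self-learning with two thresholds}
\label{alg:sl}
\begin{algorithmic}
\State \textbf{Input:} unlabeled set $\XU$, initial votes $v^0$, width $\gamma$, accuracy $\varepsilon$, a constant $a$
\State \textbf{Initialization:} $v\leftarrow v^0/|v^0|$, \ $\theta_1=a\sqrt\gamma$, \ $\theta_2=\gamma/4$, \ $\eta=a\gamma^2\varepsilon$
\State \textbf{One step with threshold $\theta$:}
\State \quad 1. Give every $x\in\XU$ the pseudo-label $B_v(x)$.
\State \quad 2. Compute $G\in\V$ with $\langle G,D\rangle=\frac1u\sum_{x\in\XU}\psi_v[D](x)\I{M_v(x)\le\theta}$ for all $D\in\V$.
\State \quad 3. Set $v\leftarrow(v+\eta G)/|v+\eta G|$.
\State \textbf{Stage 1:} take $\lceil\eta^{-2}\rceil$ steps with threshold $\theta_1$.
\State \textbf{Stage 2} (empty valley only)\textbf{:} take steps with threshold $\theta_2$ until at most $\varepsilon u$ examples have $M_v(x)\le\theta_2$.
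\State \textbf{Output:} $B_v$
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:main}
There are constants $a$ and $c_2$ with the following property. Let $P\in\cP(d,K,\alpha,\gamma)$, let $\varepsilon,\delta\in(0,1/2)$, and let $u\ge\poly(d,1/\alpha,1/\gamma,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$ over $\XU$, for every $v^0$ with $R(B_{v^0})\le c_2\sqrt\gamma$:
\begin{itemize}
\item[(i)] after Stage 1, $R(B_v)\le C\gamma$;
\item[(ii)] if the valley is empty, Stage 2 stops within $\eta^{-2}$ steps, and then $R(B_v)\le\varepsilon$.
\end{itemize}
\end{thm}

\begin{proof}
We work on the event of Lemma~\ref{lem:uc} with $\tau=\eta$. On this event the empirical norm is admissible. We rescale $v^*$ to have norm one and denote the rescaled width by $\bar\gamma\in[\gamma/2,C\gamma]$. With $r=|v-v^*|$, the lemma gives $\langle G,v^*-v\rangle\ge\cG_\theta(v)-\eta r$ for all $v$ and $\theta$.

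By the Cauchy--Schwarz inequality, $|G|\le\sqrt2$. Also $\langle G,v\rangle\ge0$, so $|v+\eta G|\ge1$ and the normalization is the projection onto the unit ball. The distance $r_+$ after a step therefore satisfies
\begin{equation}
\label{eq:step}
r_+\le r+\sqrt2\,\eta,\qquad r_+^2\le r^2-2\eta\langle G,v^*-v\rangle+2\eta^2 .
\end{equation}
In particular, $r^2$ decreases by at least $2\eta^2$ whenever $\langle G,v^*-v\rangle\ge2\eta$.

\emph{Stage 1.} Let $r_1=c_1\theta_2\le\bar\gamma$. If $r_1/2\le r\le c_0\theta_1$ and $\bar\gamma\le c_0\theta_1$, Theorem~\ref{thm:wide} gives
\[
\langle G,v^*-v\rangle\ge r\big(c_0r_1/2-C_0a^2\gamma-\eta\big)\ge c_0r_1^2/8\ge2\eta,
\]
provided that $a$ is small. We fix such an $a\le 1/100$. The condition $\bar\gamma\le c_0\theta_1$ then holds because $\gamma\le c$. The initial vector is non-zero, since a constant classifier has risk at least $\alpha$. Moreover,
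\[
\mu(B_{v^0}\ne B^*)\le R(B_{v^0})+C\gamma .
\]
By Lemma~\ref{lem:geom}(b), we start with $r\le c_0\theta_1$ if $c_2$ is small. By Eq.~\eqref{eq:step}, $r$ decreases and falls below $r_1/2$ within $\eta^{-2}$ steps. It never exceeds $r_1$ afterwards, since $\sqrt2\eta\le r_1/2$. At the end of the stage, $R(B_v)\le P(B_v\ne B^*)+P(M^*<\bar\gamma)\le C\gamma$.

\emph{Stage 2.} We have $\theta_2\le\bar\gamma/2$, so Theorem~\ref{thm:narrow} applies as long as $r\le r_1$. If the stopping rule is not met, then $P(M_v\le\theta_2)\ge\varepsilon-\eta\ge\varepsilon/2$, and $\langle G,v^*-v\rangle\ge\gamma\varepsilon/16-\eta\ge2\eta$. So $r$ keeps decreasing, and the stage stops within $\eta^{-2}$ steps. At that time, $R(B_v)\le(\varepsilon+\eta)/8\le\varepsilon$.
\end{proof}

The error sets of the classifiers $B_v$ have VC dimension at most $Cd$. So, for polynomial $u$, the same bounds hold up to an additive $\varepsilon$ for the transductive error on $\XU$.

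\subsection{Initialization from True or Imperfect Labels}

The initial votes can be found by linear programming. They can come from labeled examples, or from the predictions of any other model, such as a random forest. In the second case we make no assumption on where that model errs.

\begin{cor}
\label{cor:init}
The conclusions of Theorem~\ref{thm:main} hold with probability at least $1-2\delta$ in each of the following cases.
\begin{itemize}
\item[(i)] We have $l\ge C\big(d\ln(1/\gamma)+\ln(1/\delta)\big)/\sqrt\gamma$, and $v^0$ minimizes $\sum_{(x,y)\in\ZL}\ell_1(v;x,y)$ over $\V$.
\item[(ii)] A classifier $F$, independent of $\XU$, has $R(F)\le c\sqrt\gamma/\ln(1/\gamma)$, and $v^0$ minimizes $\hat\E[\max_kv_k-v_F]$ subject to $\hat\E[v_F]=1$. Here $v_F(x)=v_{F(x)}(x)$, and $\hat\E$ is the average over $\XU$.
\end{itemize}
\end{cor}

\begin{proof}
(i) By (A2), the loss of $v^*/\gamma$ is at most $2\cdot\I{M^*<\gamma}$. Every mistake costs at least one. By the Chernoff bound, the training error of $v^0$ is thus at most $C\gamma+C\ln(1/\delta)/l$. The relative VC inequality \citep{Boucheron:2005} bounds the risk of every $B_v$ by twice its training error plus $C(d\ln(el/d)+\ln(1/\delta))/l$. Both statements hold together with probability at least $1-\delta$, and they give $R(B_{v^0})\le c_2\sqrt\gamma$.

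(ii) We use the event and the scaling of the previous proof. Let $q=P(F\ne B^*)\le R(F)+C\gamma$. By Fact~\ref{fact:lc}, $P(\Db>t|D|)\le Ce^{-ct}$. So the linear form $\Lambda(D)=\E_P[D_{B^*}-D_F]$ has norm at most $\zeta=Cq\ln(2/q)$. Put $H(v)=\E_P[\max_kv_k-v_{B^*}]$. The objective is within $2\eta|v|$ of $H(v)+\Lambda(v)$, and $H(v^*)=0$.

The form $N(v)=\hat\E[v_F]$ has norm at most one, and $N(v^*)\ge\E_P[M^*]/2-\zeta-\eta\ge c$. Let $v=v^0/|v^0|$ and $r=|v-v^*|$, and define $\kappa$ by $N(\kappa v)=N(v^*)$. Then $\kappa\ge c$ and $|\kappa-1|N(v^*)=\kappa|N(v^*-v)|\le\kappa r$. Hence $|\kappa v-v^*|\le C\kappa r$. By homogeneity, the objective at $\kappa v$ is at most the objective at $v^*$. This gives
\[
H(v)\le C(\zeta r+\eta).
\]
Wherever $B_{v+v^*}\ne B^*$, we have $\max_kv_k-v_{B^*}\ge M^*$. This event has $\mu$-mass at least $cr$, by Lemma~\ref{lem:geom}(b), or by (A3) if $v=-v^*$. It keeps mass $cr$ after removing $\{M^*\le c'r\}$ for a small $c'$. If $c'r\ge\bar\gamma$, the remaining part lies where $P\ge\mu$, and so $H(v)\ge cr^2$. In all cases $r\le C(\gamma+\zeta+\sqrt\eta)\le c_0\theta_1$, which is all that Stage 1 requires.
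\end{proof}

\section{Tightness Guarantees}
\label{sec:lower}

In this section, we show that the threshold $\sqrt\gamma$ limits every efficient algorithm. The lower bounds hold already for two classes, an empty valley and $\alpha=1/10$. We write the labels as $\pm1$ and take $v^*=(g/2,-g/2)$, so that $B^*=\sign g$ and $M^*=|g|$. The constants in the lower bounds are absolute.

\begin{defn}[Continuous LWE]
In the problem $\mathrm{CLWE}(n,\beta)$, one has access to independent pairs $(\chi,\varphi)\in\R^n\times\R/\Z$ with $\chi\sim N(0,I_n)$, and must distinguish two cases. In the \emph{planted} case, $\varphi=\sqrt n\,\langle s,\chi\rangle+e \bmod 1$, where $s$ is a fixed uniformly random unit vector and $e\sim N(0,\beta^2)$. In the \emph{null} case, $\varphi$ is uniform and independent of $\chi$.
\end{defn}

\citet{Bruna:2021} prove that a polynomial-time distinguisher, for any inverse-polynomial $\beta$, yields a polynomial-time quantum algorithm that approximates the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization our frequency is $\sqrt{2\pi n}$, which exceeds the required $2\sqrt n$. See also \citet{Gupte:2022} for classical reductions from LWE.

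\subsection{A Family of Hard Distributions}

Let $n$ be large, $d\ge4n$ and $d\le l\le d/(n^6\sqrt\gamma)$. Below, $o(1)$ refers to $n\to\infty$. Put
\begin{equation}
\label{eq:params}
W=\frac{d}{nl}\le\frac1n,\qquad\sigma=\frac Wn,\qquad L=\frac W{n^3},\qquad\text{so that}\qquad\gamma\le\frac{W^2}{n^{10}}\le\frac L{n^8}.
\end{equation}
Write $x=(t,z)\in\R\times\R^{d-1}$. Under the reference measure $Q$, the vector $z$ is standard Gaussian, and $t$ is independent of $z$ with density proportional to $e^{-V(t)}$, where $V(t)=t^2/2+\sqrt{W^2+t^2}$. For a unit vector $w\in\R^{d-1}$, let
\[
g_w(x)=t-\sigma\langle w,z\rangle .
\]
Let $\omega$ be a random frequency such that $L\omega$ has a fixed smooth density supported in $[1,2]$. Let $q$ be the sum of the densities of $k/\omega$ over all integers $k\ne0$, and put $m(y)=1-\int_{y-\gamma}^{y+\gamma}q$. We define the probability measures
\[
\mu_w\ \propto\ m(g_w)\,\I{|\langle w,z\rangle|\le n}\,Q,\qquad P_w=\mu_w\big(\,\cdot\ \big|\ |g_w|\ge\gamma\big),
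\]
with label $Y=\sign g_w(X)$ under $P_w$.

\begin{lem}
\label{lem:hard}
For $n$ large enough and every unit vector $w$, the following holds.
\begin{itemize}
\item[(a)] We have $1-o(1)\le m\le1$ and, for all $y\in\R$, \ $\Pr_\omega\big(\dist(\omega y,\Z)\ge\omega\gamma\big)=m(y)\I{|y|\ge\gamma}$.
\item[(b)] Under $Q$, $g_w$ has a unimodal density bounded by one, and $\E_Q[\sign(g_w)\sin(2\pi g_w/L)]\ge c_3L$ for a constant $c_3>0$.
\item[(c)] The measure $\mu_w$ is log-concave and $P_w\in\cP_0(d,2,1/10,\gamma)$. Moreover, $Q/2\le P_w\le2Q$ on the support of $P_w$.
\end{itemize}
\end{lem}

The proof is given in Appendix~\ref{app:lower}. By part (a), $P_w$ is obtained by deleting a periodic family of bands with a random period. The central band is always deleted. The others average into a ripple of curvature $\gamma/L^3$, which the curvature $1/W$ of $V$ absorbs. This needs $\gamma\lesssim W^2$ up to powers of $n$, which is the same square root as in Theorem~\ref{thm:wide}.

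\subsection{Lower Bound for Efficient Algorithms}

\begin{thm}
\label{thm:lower}
Let $n$ exceed an absolute constant, and let $d\ge4n$ and $d\le l\le d/(n^6\sqrt\gamma)$. Consider an algorithm that uses $l$ labeled examples. Suppose that $T\in[l,2^n]$ bounds its running time, its number of unlabeled examples, and the time to evaluate its output $F$. If for every $P\in\cP_0(d,2,1/10,\gamma)$ it achieves
\[
R(F)\le\frac{d}{n^5\,l}
\]
with probability at least $2/3$, then $\mathrm{CLWE}(n,\beta)$ with $\beta=1/(n^8T)$ can be solved in time $\poly(T)$ with advantage at least $1/2$.
\end{thm}

\begin{proof}
We build a distinguisher that, in the planted case, simulates a training set from $P_w$ for a vector $w$ that encodes the secret $s$.

\emph{Step 1: labeled examples near the boundary.} The distinguisher draws a uniform unit vector $w_0$ and $l$ labeled examples from $P_{w_0}$. Call an example \emph{near} if $|t|\le W$, and \emph{far} otherwise. It keeps the near examples with their positions in the sample, and discards the far ones. Let $E$ be the span of the $z$-parts of the near examples, let $\Pi$ be the projection onto $E$, and let $\varrho=|w_0-\Pi w_0|$. By Lemma~\ref{lem:near}, with probability $1-o(1)$ we have $\dim E\le d/100$ and $\varrho\ge1/2$. Otherwise the distinguisher answers ``null''. It then draws a uniformly random linear isometry $U$ from $\R^n$ into $E^\perp$. We define
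\[
w:=\Pi w_0+\varrho\,Us .
\]

By rotation invariance, the normalizing constant of $P_{w_0}$ and the probability of being near do not depend on $w_0$. So the likelihood of the kept data, labels included, depends on $w_0$ only through $\Pi w_0$. Given these data and $\Pi w_0$, the vector $w_0-\Pi w_0$ is therefore uniform on the sphere of radius $\varrho$ in $E^\perp$. The same is true of $\varrho Us$. Hence, up to the failure event, the kept data have the same joint law with $w$ as with $w_0$.

\emph{Step 2: phases.} Given $\omega\in[1/L,2/L]$, we have $\omega\sigma\varrho\in[n^2/2,2n^2]$. Lemma~\ref{lem:freq} supplies a pair $(\chi,\varphi')$ at this frequency. Draw $t$ as under $Q$ and a standard Gaussian $z'\in\R^{d-1}$, and set
\[
z=U\chi+(I-UU^\top)z',\qquad\varphi=\omega t-\omega\sigma\langle\Pi w_0,z\rangle-\varphi'\bmod1 .
\]
Then $x=(t,z)\sim Q$. In the planted case, $\varphi=\omega g_w(x)+e\bmod1$, where $e$ is an independent centered Gaussian with standard deviation at most $n^2\beta$. In the null case, $\varphi$ is uniform and independent of $x$.

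\emph{Step 3: the remaining examples.} Draw the random frequency $\omega$, obtain $(x,\varphi)$ from Step 2, and accept $x$ if $\dist(\varphi,\Z)\ge\omega\gamma$. Consider the planted case. If $e$ were zero, then by Lemma~\ref{lem:hard}(a) an accepted point would follow $P_w$, except for the truncation $|\langle w,z\rangle|\le n$. The truncation costs $Ce^{-n^2/2}$ in total variation. By Lemma~\ref{lem:hard}(b) and $\omega\ge1$, the density of $\omega g_w\bmod1$ is at most $3$. So the noise changes a decision with probability at most $Cn^2\beta$.

We use this sampler for the unlabeled set. We also use it, conditioned on $|t|>W$, to fill the positions of the discarded examples. These receive the label $\sign t$, which is correct because $\sigma|\langle w,z\rangle|\le W$ on the support of $P_w$. With probability $1-o(1)$, all this takes $O(T)$ proposals, and $T(e^{-n^2/2}+n^2\beta)=o(1)$. Thus $w$ and the simulated data are jointly within total variation $o(1)$ of a uniform $w$ and a true training set from $P_w$. We run the algorithm on these data, cutting off all computations at a polynomial time limit. In the planted case, its output satisfies $R(F)\le L/n$ with probability at least $2/3-o(1)$.

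\emph{Step 4: the test.} Draw $\lceil n/L^2\rceil$ fresh pairs from Step 2 with $\omega=1/L$. Answer ``planted'' if the average of $F(x)\sin(2\pi\varphi)$ exceeds $c_3L/4$. In the null case this statistic has mean zero. In the planted case, if $R(F)\le L/n$, then
\[
Q(F\ne\sign g_w)\le2L/n+2\gamma+2e^{-n^2/2}=o(L),
\]
because $L\ge1/(n^4T)$. The noise moves the mean by at most $Cn^2\beta=o(L)$. By Lemma~\ref{lem:hard}(b), the mean is then at least $c_3L/2$. By Hoeffding's inequality, the answer is ``planted'' with probability at least $2/3-o(1)$ in the planted case, and with probability $o(1)$ in the null case.
\end{proof}

\begin{cor}
\label{cor:lower}
Assume that $\mathrm{CLWE}(n,\beta)$ has no polynomial-time distinguisher for any inverse-polynomial $\beta$. Fix $b>0$ and $\xi\in(0,1)$. Let $\gamma=\gamma(d)\ge d^{-b}$ and $l=l(d)$ be efficiently computable, with $d\le l\le d^{1-\xi}/\sqrt\gamma$. Then no algorithm with $l$ labeled examples, running time $\poly(d)$ and free access to unlabeled examples achieves risk at most $d^{1-\xi}/l$ with probability $2/3$ for all large $d$ and all $P\in\cP_0(d,2,1/10,\gamma)$.
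\end{cor}

\begin{proof}
Given $n$, apply Theorem~\ref{thm:lower} with $d=\lceil n^{6/\xi}\rceil$. Then $n^6\le d^\xi$, and both $T$ and $1/\beta$ are polynomial in $n$.
\end{proof}

On $\cP_0$, the linear program of Corollary~\ref{cor:init}(i) has no training error, so it reaches risk $\tilde O(d/l)$ with no unlabeled data. The best risk that can be guaranteed in polynomial time therefore follows the supervised rate until $l$ is about $d/\sqrt\gamma$, and then it drops below any inverse polynomial.

The proof has two further consequences. First, the known classifier $\sign t$ has risk at most $4\sigma$ under every $P_w$, and $\sigma$ is of order $n^4\sqrt\gamma$ for the largest $l$. So the initial risk allowed in Theorem~\ref{thm:main} cannot be raised to $d^\xi\sqrt\gamma$, whatever efficient method is used. Second, an algorithm that found the valley without labels would give a learner with one label. So no $\poly(d,1/\gamma,1/\varepsilon)$-time algorithm does this for all log-concave distributions.

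\subsection{Learners without Unlabeled Data or without a Time Limit}

We complete Table~\ref{tab:summary} with two statements whose proofs follow standard lines. The first shows that the saving in Corollary~\ref{cor:init} is due to the unlabeled data.

\begin{prop}
\label{prop:sup}
Let $d$ be large and $d\le l\le cd/\gamma$. For every learner that uses only $l$ labeled examples, there is $P\in\cP_0(d,2,1/10,\gamma)$ on which its risk exceeds $cd/l$ with probability at least $1/2$.
\end{prop}

\begin{proof}
Let $\mu$ be the standard Gaussian measure. Let $g_w=t-\sigma\langle w,z\rangle$, now with $\sigma=c'd/l$ for a small $c'$. Let $P'_w$ be $\mu$ conditioned on $|g_w|\ge\gamma$, with label $\sign g_w$. The vector $w$ ranges over a $1/2$-separated set of $e^{\Omega(d)}$ unit vectors. We may take $\gamma/\sigma$ as small as we like by decreasing the constant in the statement.

Let $P'$ have marginal $\mu$ and $P'(y\mid x)=1/(1+e^{-yt/\sigma})$. Under $P'_w$ we have $Yt\ge|t|-2\sigma|\langle w,z\rangle|$, so
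\[
\mathrm{KL}(P'_w\,\|\,P')\le C\gamma+2\,\E_\mu\ln\big(1+e^{2|\langle w,z\rangle|-|t|/\sigma}\big)\le C\sigma .
\]
By Fano's inequality, for small $c'$, a uniformly chosen $w$ is identified from $l$ examples with probability at most $1/2$. Two of the classifiers $\sign g_w$ disagree on $\mu$-mass at least $\sigma/(3\pi)$. A classifier $F$ disagrees with the true one on $\mu$-mass at most $R(F)+\gamma$. So $R(F)\le\sigma/40$ would identify $w$.
\end{proof}

The second statement shows that the obstacle in Corollary~\ref{cor:lower} is purely computational.

\begin{prop}
\label{prop:few}
With unlimited time, $\lceil\alpha^{-1}\ln(3K/\delta)\rceil$ labeled examples and $\poly(d,1/\alpha,1/\gamma,1/\varepsilon,1/\delta)$ unlabeled examples suffice to reach risk $\varepsilon$ with probability $1-\delta$ on $\cP_0(d,K,\alpha,\gamma)$.
\end{prop}

\begin{proof}
We work on the event of Lemma~\ref{lem:uc} with confidence $1-\delta/3$ and a polynomially small $\tau$. Search for $v$ with $|v|\le2$ such that $M_v>\gamma/2$ on $\XU$ and every class is predicted on at least $\alpha u/2$ examples. The vector $v^*$ qualifies. Any such $v$ has $P(M_v\le\gamma/2)\le\tau$.

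Given $Y=y$, the vector $S=v(X)$ is log-concave and $\E|S|^2\le C$. For an independent copy $S'$ and a Lipschitz function $\phi$, the isoperimetric inequality of \citet{Kannan:1995} and \citet{Bobkov:1999} gives $\E|\phi(S)-\phi(S')|\le C(\E|S|^2)^{1/2}\,\E|\nabla\phi(S)|$. Apply it to $\phi_k(S)=\min\{1,\frac2\gamma(S_k-\max_{j\ne k}S_j)_+\}$ for each $k$. It follows that $S$ and $S'$ have different winners with probability at most $C\tau/\gamma$. So there is a map $f$ on the classes with $P(B_v(X)\ne f(Y))\le C\tau/\gamma$. Every class is predicted with probability at least $\alpha/2-\tau$, so $f$ is a permutation. With probability at least $1-2\delta/3$, the labeled set contains every class and satisfies $B_v(x)=f(y)$ throughout. It then determines $f$, and we output $f^{-1}\circ B_v$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:concl}

We determined the value of unlabeled data for efficient learners under low-density separation with a log-concave background. Multi-class self-learning corrects any initial linear classifier of risk $c\sqrt\gamma$, and so it needs $\tilde O(d/\sqrt\gamma)$ labels. Under a standard lattice assumption, no polynomial-time algorithm does better by a polynomial factor.

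Several questions remain open. Firstly, our votes are linear and we assume that any two classes are neighbors. We do not analyze the retraining of a random forest, which can serve here only as the source of the initial labels. Secondly, the number of unlabeled examples and the number of steps are polynomial but not optimized, the thresholds use the knowledge of $\gamma$, and we have not tested the algorithm empirically. Thirdly, the lower bound concerns the worst log-concave background and leaves a factor $d^\xi$. The exponent $1/2$ reflects the regularity of log-concave densities, and it would be interesting to know how it changes for smoother ones.

\appendix

\section{Tools for Section \ref{sec:upper}}
\label{app:upper}

\subsection{Tools for Lemma \ref{lem:geom}}

\begin{fact}
\label{fact:lc}
Affine images of log-concave measures, and their restrictions to convex sets, are log-concave. So is the distribution function of a log-concave measure on $\R$ \citep{Prekopa:1973}. There is an absolute constant $A$ such that every isotropic log-concave density in dimension at most three is bounded by $Ae^{-|\chi|/A}$ at each point $\chi$ \citep[see][]{Klivans:2009}.
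\end{fact}

In dimension one, this bound gives $\mu(|g|\le t\|g\|)\le Ct$ for every non-zero affine function $g$. Hence, if $\nu$ is $\mu$ conditioned on a set of mass at least $c$, then
\begin{equation}
\label{eq:equiv}
c\|g\|\le\|g\|_{L^2(\nu)}\le C\|g\|\qquad\text{for all affine }g .
\end{equation}

\begin{lem}
\label{lem:slice}
Let $S$ be a vector of $k\in\{1,2\}$ affine functions whose covariance under $\mu$ is at least $cI$, and let $f\neq0$ be affine. For every Borel set $J\subset\R^k$ and every $t\ge0$,
\[
\mu\big(S\in J,\ |f|\ge t\|f\|\big)\le C\vol(J)\,e^{-ct}.
\]
\end{lem}

\begin{proof}
Choose an isotropic vector $\chi$ of $k+1$ affine functions such that $S$ is an affine image of its first $k$ coordinates and $f$ is affine in $\chi$. The condition $S\in J$ confines those coordinates to a set of volume at most $C\vol(J)$. Since $|f|\le\|f\|(1+|\chi|)$, the second condition gives $|\chi|\ge t-1$. On this set the density of $\chi$ is at most $Ce^{-ct}e^{-c|\chi_{k+1}|}$, and we integrate.
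\end{proof}

\begin{lem}
\label{lem:disc}
Let $\nu$ have a log-concave density, and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Let $g$ be affine with $\|g\|_\nu\le C$, $\nu(g\ge c)\ge c$ and $\nu(g\le-c)\ge c$. Then, with new constants, the following holds for every affine $f$.
\begin{itemize}
\item[(i)] $\nu(g\in J)\ge c|J|$ for every interval $J\subset[-c,c]$.
\item[(ii)] $|\E_\nu[f\sign g;\,|g|\le h]|\le Ch^2\|f\|_\nu$ for $0<h\le c$.
\item[(iii)] $\|f-\lambda g\|_\nu\le C\|f\|_\nu\,\nu(fg<0)$ for some $\lambda\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
We may assume $\|f\|_\nu=1$. Choose an affine $g'$ of mean zero and variance one, uncorrelated with $g$, such that $f$ is affine in $(g,g')$. The variance of $g$ lies in $[c,C]$. By Fact~\ref{fact:lc}, the density $p(t,y)$ of $(g,g')$ is at most $Ce^{-c|(t,y)|}$.

The convex set $\Lambda=\{p\ge p_0\}$ misses mass at most $\sqrt{p_0}\int\sqrt p\le C\sqrt{p_0}$. For a small constant $p_0$, both $\Lambda\cap\{t>0\}$ and $\Lambda\cap\{t<0\}$ therefore have mass, and hence area, at least $c$. They lie within distance $C$ of the origin. A planar convex set contains a disc whose radius is its area divided by its perimeter. So each of the two sets contains a disc of radius $b\ge c$. By convexity, $\Lambda$ contains a closed disc of radius $b$ centered on the line $t=0$. We shift $g'$ so that its center is the origin. Then $f=f_0+f_1t+f_2y$ with all $|f_i|\le C$. Part (i) follows at once.

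(ii) The term $f_1t$ contributes at most $Ch^2$. For $\phi(y)\in\{1,\max(y,0),\max(-y,0)\}$, let $I_\phi(t)=\int\phi(y)p(t,y)\,dy\le C$. Let $0<|t|<b$ and $\lambda=2|t|/(b+|t|)$. The point $(-t,(1-\lambda)y)$ equals $(1-\lambda)(t,y)+\lambda(-b\sign t,0)$. By log-concavity,
\[
p(-t,(1-\lambda)y)\ge p(t,y)\,(p_0/\sup p)^\lambda .
\]
Multiplying by $\phi(y)$ and integrating gives
\[
I_\phi(-t)\ge(1-\lambda)^2(p_0/\sup p)^\lambda I_\phi(t)\ge I_\phi(t)-C|t|.
\]
This holds for both signs of $t$, so $|I_\phi(t)-I_\phi(-t)|\le C|t|$. Integrating over $t\in(0,h)$ proves (ii).

(iii) Take $\lambda=\max(f_1,0)$, and consider the square $[-b/2,b/2]^2\subset\Lambda$. If $f_1\le0$, then $fg<0$ on at least half of it. So $\nu(fg<0)\ge c$, and the claim holds. Now let $f_1>0$ and $\kappa=|f_0|+|f_2|$, so that $\|f-\lambda g\|_\nu\le C\kappa$. On one of the intervals $\pm[b/4,b/2]$ we have $|f_0+f_2y|\ge c\kappa$. For such $y$, we have $fg<0$ whenever $t$ has the sign opposite to $f_0+f_2y$ and $|t|<c\kappa/f_1$. These points cover area at least $c\kappa$ of the square, so $\nu(fg<0)\ge c\kappa$.
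\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
By (A3), each $v^*_{ab}$ has variance at least $c$. We claim that for distinct $a,b,k$,
\begin{equation}
\label{eq:cov}
\mathrm{Cov}_\mu(v^*_{ab},v^*_{bk})\succeq cI .
\end{equation}
A unit combination of these two functions is a combination of three votes whose coefficients sum to zero. Rename the three classes so that the coefficients satisfy $\lambda_1\ge\lambda_2\ge\lambda_3$. The combination equals $\lambda_1v^*_{12}-\lambda_3v^*_{23}$, where $\lambda_1\ge0\ge\lambda_3$ and $\lambda_1-\lambda_3\ge1/2$. By (A3) for the pairs $(1,2)$ and $(3,2)$, it is at least $c$ with probability at least $\alpha$, and at most $-c$ with probability at least $\alpha$. This proves Eq.~\eqref{eq:cov}.

(a) At each point, $M^*=|v^*_{ab}|$ for some pair, so the first bound follows from Lemma~\ref{lem:slice}. For $S=v^*_{ab}$ or $S=(v^*_{ab},v^*_{bk})$, the same lemma and a union bound give $\mu(S\in J,\ \Db\ge m|D|)\le C\vol(J)e^{-cm}$. We split each expectation along the shells $m\le\Db/|D|<m+1$, for $m=0,1,\dots$ The first and third expectations are then at most $Ct|D|^2\sum_m(m+1)^2e^{-cm}$. The second is at most $C|D|^{p+1}\sum_m(m+1)^{p+1}e^{-cm}\le(C(p+1)|D|)^{p+1}$.

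(c) Let $A_{ij}(v)=\{\min(v_i,v_j)\ge v_k\text{ for all }k\notin\{i,j\}\}$, which is convex. If $r\le c$, then (A3) and Chebyshev's inequality show that $v$ satisfies (A3) with $\alpha/4$ in place of $\alpha$. So ties have measure zero, and Lemma~\ref{lem:disc} applies to $\nu=\mu(\cdot\mid A_{ij}(v))$ and $g=v_{ij}$. On $A_{ij}(v)$ we have $M_v=|g|$ and $\psi_v[D]=D_{ij}\sign g$. Summing Lemma~\ref{lem:disc}(ii) over unordered pairs proves (c).

(d) This is Lemma~\ref{lem:disc}(i) for $\nu=\mu(\cdot\mid A_{yk}(v^*))$ and $g=v^*_{yk}$.

(b) Let $q=\mu(B_v\ne B^*)$. With $D=v-v^*$, the event $B_v\ne B^*$ implies $M^*\le\Db$. So $q\le Cr$, by (a) with $p=0$. Conversely, on $A_{ij}(v^*)$ the inequality $v_{ij}v^*_{ij}<0$ implies $B_v\ne B^*$. By Lemma~\ref{lem:disc}(iii) and Eq.~\eqref{eq:equiv}, there are $\lambda_{ij}=\lambda_{ji}\ge0$ with $\|v_{ij}-\lambda_{ij}v^*_{ij}\|\le Cq$. The identity $v_{ij}+v_{jk}=v_{ik}$ gives
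\[
\|(\lambda_{ij}-\lambda_{ik})v^*_{ij}+(\lambda_{jk}-\lambda_{ik})v^*_{jk}\|\le Cq .
\]
By Eq.~\eqref{eq:cov}, all the $\lambda_{ij}$ are within $Cq$ of $\lambda=\lambda_{12}$. Since $v_i=\frac1K\sum_jv_{ij}$, we get $|v-\lambda v^*|\le Cq$. Both $v$ and $v^*$ are unit vectors and $\lambda\ge0$, so $|1-\lambda|\le Cq$ and $r\le Cq$.
\end{proof}

\subsection{Tools for Theorem \ref{thm:main}}

\begin{lem}
\label{lem:uc}
Fix a classifier $F$, and let $u\ge\poly(d,1/\alpha,1/\tau,1/\delta)$. With probability at least $1-\delta$, the empirical norm is admissible and the following holds for all $v,D\in\V$, all $\theta>0$ and all $k$. The means under $\XU$ and under $P$ differ by at most $\tau|D|$ for the functions $\psi_v[D]\I{M_v\le\theta}$, $D_{B_v}$ and $D_F$. They differ by at most $\tau$ for $\I{M_v\le\theta}$ and $\I{B_v=k}$.
\end{lem}

\begin{proof}
Let $\phi_0,\dots,\phi_d$ be an orthonormal basis of the affine functions in $L^2(\mu)$. Lemma~\ref{lem:geom}(a), for the norm $\|\cdot\|$ and $D=(g,-g,0,\dots,0)$, gives $\E_\mu[g^2;M^*<\gamma]\le C\gamma\|g\|^2$ for all affine $g$. So the Gram matrix of the basis under $P$ is within $C\gamma$ of the identity in operator norm. Also $\E_P\phi_m^4\le C$ by Fact~\ref{fact:lc}. Chebyshev's inequality for each entry of the empirical Gram matrix then gives admissibility.

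Let $\mathcal A$ consist of the sets $\{F=k\}$ and of all intersections of at most $K$ open or closed half-spaces. It induces at most $u^{Cd}$ subsets of $u$ points. By symmetrization and the maximal inequality for finitely many Rademacher sums \citep{Boucheron:2005},
\[
\E\sup_{A\in\mathcal A}\big|(\hat\E-\E_P)[\phi_m\mathbf 1_A]\big|\le C\sqrt{d\ln u/u}\qquad\text{for each }m .
\]
Each function in the statement is a sum of at most $K^2$ terms $g\mathbf 1_A$, where $A\in\mathcal A$ and $g$ is affine, with $\|g\|\le C|D|$ or $g=1$. Markov's inequality and a union bound over $m$ finish the proof.
\end{proof}

\section{Tools for Section \ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Lemma \ref{lem:hard}}

(a) Let $p$ be the density of $L\omega$, and let $f(y)=yp(y)$. Then $q(y)=q_1(y/L)/L$, where $q_1$ is even and vanishes on $(-1/2,1/2)$. For $y>0$, Poisson summation gives
\[
q_1(y)=\frac1y\sum_{k\in\Z}f(k/y)=\sum_{j\in\Z}\hat f(jy).
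\]
The Fourier transform $\hat f$ is a Schwartz function. So $q_1$ is smooth and bounded, and $|q_1''(y)|\le C(1+|y|)^{-3}$. It follows that
\begin{equation}
\label{eq:m}
1-\frac{C\gamma}L\le m\le1,\qquad(\ln m)''(y)\le\frac{m''(y)}{m(y)}\le\kappa(y):=\frac{C\gamma}{(L+|y|)^3}.
\end{equation}
The event $\dist(\omega y,\Z)<\omega\gamma$ is the union of the events $|y-k/\omega|<\gamma$ over $k\in\Z$. These are disjoint, since $1/\omega\ge L/2>2\gamma$. If $|y|<\gamma$, the event with $k=0$ is certain. Otherwise it is impossible, and the others have total probability $1-m(y)$.

(b) We have $e^{-W}e^{-t^2/2-|t|}\le e^{-V(t)}\le e^{-W}$ and $\int e^{-t^2/2-|t|}dt>1$. So the density $p_t$ of $t$ is at most one. Also $\E_Qt^2\le1$, since $tV'(t)\ge t^2$ and $\E_Q[tV'(t)]=1$. The density $p_g$ of $g_w$ is the convolution of $p_t$ with a centered Gaussian density. It is even, log-concave and bounded by one, with variance at most $1+\sigma^2$. Hence $p_g(0)\ge c$. Moreover,
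\[
\int|p_g''|\le\int|p_t''|\le\E_Q[V'^2+V'']=2\,\E_QV'^2\le C .
\]
Two integrations by parts give
\[
2\int_0^\infty\sin(2\pi y/L)\,p_g(y)\,dy=\frac L\pi\,p_g(0)+O(L^2)\ge c_3L .
\]

(c) On the convex set $\{|\langle w,z\rangle|\le n\}$, the negative log-density of $\mu_w$ is $V(t)+|z|^2/2-\ln m(g_w)$, up to a constant. By Eq.~\eqref{eq:m}, its second derivative in a direction $(t',z')$ is at least
\[
\big(V''(t)-2\kappa(g_w)\big)\,t'^2+\big(1-2\sigma^2\kappa(g_w)\big)\,|z'|^2 .
\]
On this set $|t|\le|g_w|+W$, so
\[
V''(t)\ge\frac{W^2}{(W^2+t^2)^{3/2}}\ge\frac{W^2}{(2W+|g_w|)^3}\ge\frac{W^2}{8n^9(L+|g_w|)^3}\ge2\kappa(g_w)
\]
for large $n$, by Eq.~\eqref{eq:params}. Also $\sigma^2\kappa\le C\gamma\sigma^2/L^3\le CW/n^3=o(1)$. Hence $\mu_w$ is log-concave.

The normalizing constants of $\mu_w$ and $P_w$ with respect to $Q$ are $1-o(1)$. So both densities are $1+o(1)$ on their supports, which gives the comparison with $Q$. It also gives $\|v^*\|^2=\E_{\mu_w}g_w^2/2\le1$ and $\mu_w(\pm g_w\ge1/10)\ge2/5-o(1)$. Thus $P_w\in\cP_0(d,2,1/10,\gamma)$. \qed

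\subsection{Tools for Theorem \ref{thm:lower}}

\begin{lem}
\label{lem:freq}
Let $n$ be large and $\nu\in[n^2/2,2n^2]$. From at most three $\mathrm{CLWE}(n,\beta)$ samples on average, one can produce a pair $(\chi',\varphi')$ with $\chi'\sim N(0,I_n)$ and the following property. In the planted case, $\varphi'=\nu\langle s,\chi'\rangle+e'\bmod1$, where $e'$ is an independent centered Gaussian with standard deviation at most $n^2\beta$. In the null case, $\varphi'$ is uniform and independent of $\chi'$.
\end{lem}

\begin{proof}
Let $k=\lceil\nu/\sqrt n\rceil\le n^2$ and $\lambda=k\sqrt n/\nu\in[1,1+1/n]$. Accept a sample $(\chi,\varphi)$ with probability $\exp(-(\lambda^2-1)|\chi|^2/2)$. The acceptance rate is $\lambda^{-n}\ge1/3$, and an accepted $\chi$ follows $N(0,\lambda^{-2}I_n)$. Output $\chi'=\lambda\chi$ and $\varphi'=k\varphi\bmod1$. In the planted case, $\varphi'=\nu\langle s,\chi'\rangle+ke\bmod1$. In the null case, $k\varphi\bmod1$ is uniform.
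\end{proof}

\begin{lem}
\label{lem:near}
In Step 1 of the proof of Theorem~\ref{thm:lower}, with probability $1-o(1)$ we have $\dim E\le d/100$ and $|\Pi w_0|\le1/2$.
\end{lem}

\begin{proof}
Write the $z$-parts of the $N$ near examples as $z_i=a_iw_0+z_i'$ with $z_i'\perp w_0$. Given $N$ and the $a_i$, the $z'_i$ are independent standard Gaussian vectors in a space of dimension $d-2$. Since $P_{w_0}\le2Q$, both $N$ and $|a|^2=\sum_ia_i^2$ have expectation at most $4lW=4d/n$. So $N\le d/100$ and $|a|^2\le d/16$ with probability $1-o(1)$.

The smallest singular value of a $(d-2)\times N$ standard Gaussian matrix is at least $\sqrt{d-2}-\sqrt N-h$ with probability at least $1-e^{-h^2/2}$ \citep{Davidson:2001}. So it is at least $\sqrt d/2$ with probability $1-o(1)$. On these events, for every $\lambda\in\R^N$,
\[
\Big\langle w_0,\sum_i\lambda_iz_i\Big\rangle\le|a|\,|\lambda|\le\frac{\sqrt d}4\,|\lambda|\le\frac12\Big|\sum_i\lambda_iz_i'\Big|\le\frac12\Big|\sum_i\lambda_iz_i\Big|.
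\]
This means that $|\Pi w_0|\le1/2$, and hence $\varrho\ge1/2$.
\end{proof}

\end{document}
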